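# How far can the powers of a multivariate asymmetric power GARCH model be identified?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of the multivariate asymmetric power GARCH model with unknown powers assumes that the innovation has a positive density near zero. We determine how far this can be relaxed for stationary models of orders $p,q\ge1$ with strictly positive coefficients. Under the usual coprimeness and rank conditions, all these models are identifiable if and only if no nontrivial linear combination of the powered positive and negative parts of the innovation is constant. In dimension $m$, a law with $2m+1$ support points can meet this condition. If we only exclude constant combinations with strictly positive weights, one process can have several vectors of powers. Each power is then determined up to a factor $a/b$ with integers $1\le a,b\le m$, whatever the orders. Examples, one of them with $p=0$, realize every such factor. Under the usual compactness, interior-point and moment assumptions, the first condition also gives consistency and asymptotic normality of the quasi-maximum likelihood estimator.

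## 1. Introduction

Higgins and Bera (1992) and Ding, Granger and Engle (1993) proposed to let the data choose the power of the volatility that obeys a linear recursion. Estimation of this power was studied by Pan, Wang and Tong (2008) and Hamadeh and Zakoïan (2011). For vector series, Francq and Zakoïan (2012) added asymmetry to the constant conditional correlation (CCC) model of Bollerslev (1990) and Jeantheau (1998). Boubacar Maïnassara, Kadmiri and Saussereau (2022), cited below as BKS, then gave each of the $m$ components its own power. They proved consistency and asymptotic normality of the quasi-maximum likelihood estimator (QMLE) in this CCC-APGARCH model.

Two steps of their proof need new arguments: identifying the powers and inverting the information matrix. In both, BKS differentiate an almost sure identity with respect to the innovation. Like Hamadeh and Zakoïan, they therefore assume a positive density near zero. The assumption is kept in their later work (Boubacar Maïnassara et al., 2024). It excludes every discrete law, including the empirical laws used in a residual bootstrap. For univariate models, identification arguments based on the support of the innovation appear in Francq and Zakoïan (2013) and Noh and Lee (2016). We know of no such result for a vector of powers.

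A vector of powers creates a new difficulty. If a volatility obeys $x_t=1+\lambda_{t-1}x_{t-1}$, then $(x_t,x_t^2,\dots,x_t^m)$ also obeys an affine recursion. Spillovers can thus supply the cross terms that, in a univariate model, would expose a wrong power.

The purpose of this paper is to measure this ambiguity exactly. Consider a stationary model with $p,q\ge1$ and strictly positive coefficients, whose innovation does not lie on a weighted sphere (condition **S** below). Theorem 1 shows that any other representation of the same process, of any orders, has powers $\tau_i$ related to the true powers $\delta_i$ by

$$
\frac{\tau_i}{\delta_i}\in\Big\{\frac ab:\ a,b\in\{1,\dots,m\}\Big\}.\tag{1.1}
$$

The theorem also covers $p=0$ when the innovation has no atom at zero. Theorem 2 shows that, under these hypotheses, no element can be removed from the set in (1.1). Theorem 3 characterizes the innovation laws for which every positive stationary model with $p\ge1$ satisfying the coprimeness and rank conditions is identifiable. Theorem 4 draws the consequences for the QMLE.

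The proofs follow the volatility along a periodic sequence of shocks and replace the resulting exponential sums by polynomials, in the spirit of Ritt (1927). They then use two classical facts on multiple roots, one due to Hajós (1953). The examples lift affine maps of the line to the moment curve, a device familiar from the study of self-affine sets (Feng and Käenmäki, 2018).

Section 2 presents the model and the assumptions. Section 3 treats identifiability and Section 4 estimation. Section 5 gives a numerical example and Section 6 concludes. All proofs are in the Appendix.

## 2. Model and assumptions

### 2.1. Model presentation

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. These operations, and powers, act on vectors componentwise. For $\tau\in(0,\infty)^m$ and $x\in\mathbb R^m$, let $g_\tau(x)\in\mathbb R^{2m}$ be the vector obtained by stacking $(x^+)^\tau$ and $(x^-)^\tau$. The CCC-APGARCH$(p,q)$ model, with $p\ge0$ and $q\ge1$, is

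$$
\varepsilon_{i,t}=h_{i,t}^{1/2}\eta_{i,t},\qquad
h_t^{\delta/2}=\omega_0+\sum_{k=1}^qA_{0k}\,g_\delta(\varepsilon_{t-k})+\sum_{k=1}^pB_{0k}\,h_{t-k}^{\delta/2}.\tag{2.1}
$$

The vectors $\omega_0$ and $\delta$ are strictly positive. The matrices $A_{0k}=[A_{0k}^+,A_{0k}^-]$ and $B_{0k}$ are nonnegative. Our $\eta_t$ is the vector denoted $\tilde\eta_t$ in BKS. We always assume:

**A0.** The $\eta_t$ are iid and centered, and their covariance is a positive definite correlation matrix $R_0$.

We call the model *stationary* if it has a strictly stationary solution in which $h_t$ is a function of $\eta_{t-1},\eta_{t-2},\dots$. Put $\mathcal A_0(z)=\sum_kA_{0k}z^k$ and $\mathcal B_0(z)=I_m-\sum_kB_{0k}z^k$.

We use the following facts from BKS (Theorem 1 and Corollaries 1 and 2; numbers refer to the arXiv version). Stationarity is equivalent to negativity of the top Lyapunov exponent. The solution is then unique and ergodic, $\det\mathcal B_0(z)\neq0$ for $|z|\le1$, and $\|\varepsilon_t\|$ and $\|h_t\|$ have a finite moment of some positive order.

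A *representation* of this process is a collection $(\omega,(A_k),(B_k),\tau)$, of any finite orders and with the same sign constraints, for which (2.1) holds almost surely with the same $h_t$ and $\varepsilon_t$. Since $h_t$ is the vector of conditional variances, the representations are the models that the law of the observations cannot separate.

### 2.2. Assumptions

The parameter $\nu=(\omega,(A_k),(B_k),\tau,R)$, of orders $(p,q)$, ranges over a set $\Delta$ and has true value $\nu_0$. We keep the numbering of BKS.

**A1.** $\Delta$ is compact and contains $\nu_0$.

**A2.** The model is stationary at $\nu_0$, and $\det\mathcal B(z)\ne0$ for $|z|\le1$ and $\nu\in\Delta$.

**A3.** Each $\eta_{i,t}$ takes both signs and has at least three support points.

**A4.** If $p\ge1$, then $[\mathcal A_0(z),\mathcal B_0(z)]$ has rank $m$ for all $z\in\mathbb C$ (left-coprimeness), and $[A_{0q},B_{0p}]$ has rank $m$.

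**A5.** $R$ is a positive definite correlation matrix for all $\nu\in\Delta$.

**A6.** $\nu_0$ is an interior point of $\Delta$.

**A7.** $\mathbb E\|\eta_t\|^4<\infty$.

Their assumption **A8**, a positive density near zero, is never used here. We introduce four conditions.

**P** (positivity). All entries of the $A_{0k}$ and $B_{0k}$ are strictly positive. If $p=0$, then $\mathbb P(\eta_t=0)=0$.

**L** (no linear relation). There is no $c\in\mathbb R^{2m}\setminus\{0\}$ such that $c'g_\delta(\eta_t)$ is almost surely constant.

**S** (no sphere). There is no $c\in(0,\infty)^{2m}$ such that $c'g_\delta(\eta_t)$ is almost surely constant.

**K** (known powers). The constant $1$ and the entries of $g_\delta(\varepsilon_{t-k})$, $1\le k\le q$, and of $h_{t-k}^{\delta/2}$, $1\le k\le p$, are linearly independent random variables.

For $p\ge1$, **A6** implies **P**. Under **P**, condition **K** says exactly that the coefficients are identified when the powers and the orders are known.

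Assumption **A8** implies **L**, and **L** implies both **S** and **A3**. Condition **L** needs at least $2m+1$ support points. It holds for every $\delta$ when the support consists of the origin and one point on each half-axis. Condition **S** is much weaker: it holds whenever the support contains the origin or is unbounded. For $m=1$, the conditions **L**, **S** and **A3** are equivalent.

## 3. Identifiability of the powers

### 3.1. Which powers can be confused

**Theorem 1.** *Suppose that the model is stationary and that* **P** *and* **S** *hold. Then the powers $\tau$ of every representation satisfy (1.1) for $i=1,\dots,m$.*

The proof is in Subsection A.2. The competing representation may have zero coefficients and arbitrarily large orders. For $m=1$, the theorem identifies the power. In every higher dimension, the next result shows that it cannot be improved.

**Theorem 2.** *Let $m\ge2$.*

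*(i) For any $d_1,\dots,d_m>0$ there is a stationary process that has, for each $a=1,\dots,m$, a representation of orders $(1,1)$ with powers $(ad_1,d_2,\dots,d_m)$. All these representations satisfy* **A3**, **A4**, **A7**, **S** *and* **K**. *Those with $a\ge2$ satisfy* **P**.

*(ii) There is a stationary process, with uncorrelated $\mathcal N(0,1)$ innovation components, that has a representation of orders $(0,1)$ with powers $(1,\dots,1)$ satisfying* **P** *and* **S**. *Every permutation of $(1,\dots,m)$ is the vector of powers of another representation, of orders $(1,1)$, which satisfies* **A4** *and* **L** *but not* **P**.

*Consequently every ratio in (1.1) occurs under the hypotheses of Theorem 1.*

For the last claim, take representation number $b$ in (i) as the true one if $b\ge2$, and use (ii) if $b=1$. In (i), each model is identifiable once its powers are fixed, so the ambiguity comes from the powers alone.

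Without **S**, the ambiguity can be total.

**Proposition 1.** *For $m=4$ there is a stationary process satisfying* **A3** *and* **A7** *that has, for every $\tau\in(0,\infty)^4$, a representation of orders $(0,1)$ with powers $\tau$ satisfying* **P**.

Theorem 2 and Proposition 1 are proved in Subsection A.3.

### 3.2. A necessary and sufficient condition

**Theorem 3.** *Fix $m,p,q\ge1$, the powers $\delta$ and the law of $\eta_t$.*

*(i) Suppose that* **L** *holds. Then every stationary model satisfying* **P** *and* **A4** *satisfies* **K**, *and all its representations have $\tau=\delta$. In particular it has only one representation of orders $(p,q)$.*

*(ii) Suppose that* **L** *fails. Then there is a nontrivial segment of parameter values, all with powers $\delta$, stationary, and satisfying* **P** *and* **A4**, *that generate the same process.*

The proof is in Subsection A.4. Theorem 2(ii) shows that **P** cannot be dropped from (i) when $m\ge2$, even if every component of the innovation is Gaussian.

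**Remark 1.** For $m\ge2$ and $\delta=(2,\dots,2)'$, the uniform law on the sphere of radius $\sqrt m$ satisfies **A0**, **A3** and **A7**, but not **L**. Hence the marginal condition **A3** does not suffice for consistency with known powers, as stated in Theorem 2 of BKS. At interior points with $p\ge1$, condition **L** repairs that statement, and estimating the powers requires nothing more of the innovation.

## 4. Estimation when the powers are unknown

### 4.1. QML estimation

Let $h_t(\nu)$ be the stationary solution of the recursion in (2.1) with parameter $\nu$, driven by the observations. Put

$$
D_t(\nu)=\operatorname{diag}\{h_t(\nu)^{1/2}\},\qquad H_t(\nu)=D_t(\nu)RD_t(\nu),\qquad l_t(\nu)=\varepsilon_t'H_t(\nu)^{-1}\varepsilon_t+\log\det H_t(\nu).
$$

A tilde indicates that the recursion is started from fixed initial values. The QMLE $\hat\nu_n$ is a measurable minimizer of $\sum_{t=1}^n\tilde l_t(\nu)$ over $\Delta$. At $\nu_0$, define

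$$
I=\mathbb E\Big[\frac{\partial l_t}{\partial\nu}\frac{\partial l_t}{\partial\nu'}\Big],\qquad J=\mathbb E\Big[\frac{\partial^2l_t}{\partial\nu\,\partial\nu'}\Big].
$$

### 4.2. Asymptotic properties

**Theorem 4.** *Let $p\ge1$. Assume* **A1**, **A2**, **A5**, **A6** *and one of the following:*

*(a)* **A4** *and* **L** *hold;*

*(b)* **K** *and* **S** *hold and, if $m\ge2$,*

$$
\frac{m-1}{m}<\frac{\tau_i}{\delta_i}<\frac{m}{m-1}\qquad\text{for all }\nu\in\Delta\text{ and all }i.\tag{4.1}
$$

*Then $\hat\nu_n\to\nu_0$ almost surely. If* **A7** *also holds, then $J$ is positive definite and*

$$
\sqrt n(\hat\nu_n-\nu_0)\xrightarrow{\ \mathcal L\ }\mathcal N(0,J^{-1}IJ^{-1}).
$$

The proof is in Subsection A.5.

**Remark 2.** By Theorem 3(ii), no weaker condition on the innovation can replace **L** in (a). For $m=1$, the density assumption of Hamadeh and Zakoïan (2011) is thus reduced, at interior points, to three support points.

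**Remark 3.** Representations $m-1$ and $m$ of Theorem 2(i) attain the endpoints of (4.1), and no estimator is consistent at both. For $m\ge3$, both satisfy all the other hypotheses of (b) when $\Delta$ is the union of two small closed balls around them. The constant $m/(m-1)$ is then optimal. For $m=2$, the first of the two representations has zero coefficients.

## 5. Numerical illustration

Let $\xi_t$ be Bernoulli$(1/2)$ variables and $\varsigma_{j,t}$ uniform random signs, all independent. Put

$$
\eta_{j,t}=\sqrt2\,\xi_t\,\varsigma_{j,t}.\tag{5.1}
$$

Take $m=2$ and $x_t=1+0.1(1+\xi_{t-1})x_{t-1}$. Set $h_{1,t}=x_t^2$ and $h_{2,t}=4x_t-x_t^2$. Direct substitution gives

$$
\begin{pmatrix}h_{1,t}\\h_{2,t}\end{pmatrix}=\begin{pmatrix}1\\3\end{pmatrix}+\begin{pmatrix}0.04&0.025\\0.01&0.025\end{pmatrix}\begin{pmatrix}\varepsilon_{1,t-1}^2\\\varepsilon_{2,t-1}^2\end{pmatrix}+\begin{pmatrix}0.06&0.05\\0.04&0.05\end{pmatrix}\begin{pmatrix}h_{1,t-1}\\h_{2,t-1}\end{pmatrix}
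$$

and also

$$
\begin{pmatrix}h_{1,t}^{1/2}\\h_{2,t}\end{pmatrix}=\begin{pmatrix}1\\3\end{pmatrix}+\begin{pmatrix}0.1/\sqrt2&0\\0.08/\sqrt2&0.015\end{pmatrix}\begin{pmatrix}|\varepsilon_{1,t-1}|\\\varepsilon_{2,t-1}^2\end{pmatrix}+\begin{pmatrix}0.1&0\\0.16&0.01\end{pmatrix}\begin{pmatrix}h_{1,t-1}^{1/2}\\h_{2,t-1}\end{pmatrix}.
$$

The powers are $(2,2)$ and $(1,2)$. Up to the order of the components, these are the two fixed specifications that BKS fit to exchange rates. The first model has spillovers in both directions, while the second has none from component 2 to component 1. Yet they generate the same observations.

## 6. Conclusion

For stationary models with $p\ge1$ and positive coefficients satisfying **A4**, the density assumption can be replaced by **L**, and by nothing weaker. Under **P** and **S** alone, the possible confusions between powers are exactly the ratios (1.1), which depend only on the dimension. When the true parameter has zero coefficients, Theorem 2(ii) shows that **L** no longer suffices. We have not classified the representations in that case.

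## Appendix A. Proofs of the main results

### A.1. Preliminaries

In this subsection the model is stationary and **P** holds.

#### A.1.1. State-space form

Put $X_t=h_t^{\delta/2}$ and $\ell=\max(p,q)$. Setting missing matrices to zero, define for $e\in\mathbb R^m$

$$
M_k(e)=A_{0k}^+\operatorname{diag}\{(e^+)^\delta\}+A_{0k}^-\operatorname{diag}\{(e^-)^\delta\}+B_{0k}.
$$

Then $X_t=\omega_0+\sum_{k=1}^\ell M_k(\eta_{t-k})X_{t-k}$. Let $Z_t\in\mathbb R^{m\ell}$ have first block $X_t$ and, for $k\ge2$, $k$-th block $\sum_{j=k}^{\ell}M_j(\eta_{t+k-1-j})X_{t+k-1-j}$. We obtain

$$
Z_{t+1}=\begin{pmatrix}\omega_0\\0\end{pmatrix}+C(\eta_t)Z_t,\qquad
C(e)=\begin{pmatrix}M_1(e)&I_m&&\\\vdots&&\ddots&\\M_{\ell-1}(e)&&&I_m\\M_\ell(e)&0&\cdots&0\end{pmatrix}.
$$

Only the first $m$ columns of $C(e)$ depend on $e$. This is the source of the bound $m$ in Theorem 1.

As in Bougerol and Picard (1992), the product $C^{(n)}=C(\eta_{-1})\cdots C(\eta_{-n})$ tends to zero almost surely. Indeed, $\sum_nC^{(n)}(\omega_0',0')'\le Z_0$, so its first block column tends to zero. For $k\ge2$, block column $k$ of $C^{(n)}$ equals block column $k-1$ of $C^{(n-1)}$. This argument does not use **P**.

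We call *companion* a vector process $\bar Z_t$, whose first $m$ coordinates are denoted $Y_t$, with the following properties.

1. The pair $s_t=(Z_t,\bar Z_t)$ is stationary and is a function of $\eta_{t-1},\eta_{t-2},\dots$.
2. We have $s_{t+1}=f_{\eta_t}(s_t)$, where $f_e$ is affine, is continuous in $e$, and acts on $Z$ as above. Its linear part is block lower triangular with diagonal blocks $C(e)$ and $\bar C(e)$.
3. The product $\bar C(\eta_{-1})\cdots\bar C(\eta_{-n})$ tends to zero almost surely.
4. We have $Y_{i,t}=\varphi_i(X_{i,t})$, with $\varphi_i$ real analytic on $(0,\infty)$.

The state vector of any representation is a companion, with $\varphi_i(x)=x^{\tau_i/\delta_i}$ and a block diagonal linear part. Another companion will appear in Subsection A.5.

Fix a companion. Write $Z(s)$, $\bar Z(s)$, $x_i(s)$ and $y_i(s)$ for the corresponding coordinates of a state $s$. Let $\Sigma$ be the support of $s_t$. Let $\mathcal E$ be the support of $\eta_t$, with the origin removed if $p=0$. By independence and continuity, $f_e(\Sigma)\subset\Sigma$ for $e\in\mathcal E$. On $\Sigma$ we have $x_i>0$ and $y_i=\varphi_i(x_i)$.

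Let $V$ be the set of common complex zeros of all polynomials that vanish on $\Sigma$. If a polynomial $\Phi$ vanishes on $\Sigma$, so does $\Phi\circ f_e$. Hence $f_e(V)\subset V$.

#### A.1.2. A contracting sequence of shocks

Let $\mathcal C$ be the set of nonnegative vectors in $\mathbb R^{m\ell}$ whose first block is strictly positive. For $w_1,\dots,w_n,e\in\mathcal E$, put

$$
F_e=f_{w_n}\circ\dots\circ f_{w_2}\circ f_e,\qquad F=F_{w_1},\qquad G=C(w_n)\cdots C(w_2),\qquad T=GC(w_1).
$$

Thus $F_e$ differs from $F$ in a single shock. Let $\mathbb T$ be the linear part of $F$.

**Lemma 1.** *One can choose $w_1,\dots,w_n$ so that:*

*(i) $\mathbb T$ has spectral radius less than one;*

*(ii) $G$ and all the $GC(e)$, $e\in\mathcal E$, map $\mathcal C$ to strictly positive vectors;*

*(iii) $T$ has a simple eigenvalue $\Lambda>0$ that exceeds the modulus of all its other eigenvalues. It has a strictly positive right eigenvector $u$ and a nonnegative left eigenvector $v$ with $v'u=1$.*

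*Proof.* For $e\in\mathcal E$, the matrix $M_1(e)$ has a strictly positive column, so $C(e)\mathcal C\subset\mathcal C$. If $e_j\ne0$, column $j$ of every $M_k(e)$ is strictly positive, so $C(e)$ maps $\mathcal C$ to strictly positive vectors.

Take for $(w_n,\dots,w_1)$ a realization of $(\eta_{-1},\dots,\eta_{-n})$ with $w_n\neq0$ and $n>\ell$ so large that both diagonal blocks of $\mathbb T$ have norm less than one. This gives (i) and (ii).

Each of the first $m$ columns of $C(e)$ is zero or lies in $\mathcal C$. A basis vector in block $k$ is shifted to the first block in $k-1$ steps. Hence every column of $T$ is zero or strictly positive, and $T\ne0$ by (ii). Perron's theorem, applied to the principal submatrix indexed by the nonzero columns, gives (iii). ∎

The fixed point $s^*$ of $F$ lies in $\Sigma$, since $\Sigma$ is closed and invariant. Define $\pi(s)=v'\{Z(s)-Z(s^*)\}$. For $e\in\mathcal E$,

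$$
\pi(F_es)-\pi(Fs)=\sum_{j=1}^m\{\gamma_j(e)-\gamma_j(w_1)\}\,x_j(s),\qquad \gamma_j(e)=c_j^+(e_j^+)^{\delta_j}+c_j^-(e_j^-)^{\delta_j}.\tag{A.1}
$$

Here $c_j^\pm$ is $v'G$ applied to the stacked $j$-th columns of $A_{01}^\pm,\dots,A_{0\ell}^\pm$. By Lemma 1(ii), $c_j^\pm>0$. Taking $s=s^*$ in (A.1), we see that

$$
\text{under }\mathbf S,\text{ there is }e\in\mathcal E\text{ with }\pi(F_es^*)\neq0.\tag{A.2}
$$

#### A.1.3. From exponential sums to polynomials

Let $\lambda_1,\dots,\lambda_N$ be the distinct nonzero eigenvalues of $\mathbb T$, with spectral projectors $\Pi_1,\dots,\Pi_N$. Let $\Gamma$ be the multiplicative group they generate. There is a homomorphism $\kappa:\Gamma\to\mathbb Z$ such that

$$
\kappa(\lambda_j)>0\ \text{ for all }j,\qquad \kappa(\lambda_j)>\kappa_0:=\kappa(\Lambda)\ \text{ whenever }|\lambda_j|<\Lambda.
$$

Indeed, the real homomorphism $-\log|\cdot|$ satisfies these finitely many strict inequalities. Since $\Gamma$ is finitely generated, we can approximate it by a rational homomorphism and clear denominators.

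For $z\in\mathbb C$ and $n\in\mathbb Z$, put

$$
\chi_{z,n}(s)=s^*+\sum_jz^{\kappa(\lambda_j)}\,\mathbb T^n\Pi_j(s-s^*),
$$

where negative powers are taken on the range of $\Pi_j$. Write $\chi_z=\chi_{z,0}$ and $F^-=\chi_{1,-1}$. Then

$$
\chi_z\chi_\zeta=\chi_{z\zeta},\quad F\chi_z=\chi_zF,\quad FF^-=\chi_1,\quad\chi_1F^-=F^-,\quad\pi(\chi_{z,n}s)=\Lambda^nz^{\kappa_0}\pi(s).\tag{A.3}
$$

The projection $s\mapsto Z(s)$ intertwines $\mathbb T$ and $T$, and hence their spectral projectors. Lemma 1(iii) therefore gives

$$
Z(\chi_zs)=Z(s^*)+\pi(s)\,u\,z^{\kappa_0}+O(z^{\kappa_0+1}).\tag{A.4}
$$

**Lemma 2.** *The maps $\chi_{z,n}$ send $V$ into $V$. For every $s\in V$, the polynomials $P_{i,s}(z)=x_i(\chi_zs)$ and $Q_{i,s}(z)=y_i(\chi_zs)$ satisfy $Q_{i,s}=\varphi_i(P_{i,s})$ near $z=0$.*

*Proof.* Consider the algebra of finite sums $\sum_{\mu\in\Gamma}c_\mu(t)\mu^t$ with polynomial coefficients $c_\mu$, viewed as sequences for large integers $t$. If $c_\mu\neq0$, the generating function has a pole at $1/\mu$. So the coefficients are unique, and a sum that is $O(\theta^t)$ has $c_\mu=0$ whenever $|\mu|>\theta$. The map

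$$
\sum_\mu c_\mu(t)\mu^t\longmapsto\sum_\mu c_\mu(n)\mu^nz^{\kappa(\mu)}\tag{A.5}
$$

is therefore a well-defined algebra homomorphism into $\mathbb C[z,z^{-1}]$.

The matrix $\mathbb T^t\Pi_j$ equals $\lambda_j^t$ times a polynomial in $t$, for all $t\in\mathbb Z$. Thus (A.5) sends the coordinates of $F^ts$ to those of $\chi_{z,n}s$. If $s\in V$ and a polynomial $\Phi$ vanishes on $\Sigma$, then $\Phi(F^ts)=0$ for all $t\ge0$. Hence $\Phi(\chi_{z,n}s)=0$, which proves the first claim.

Now let $s\in\Sigma$ and fix $\theta<1$ larger than the spectral radius of $\mathbb T$. Let $\varphi^{[r]}$ be the Taylor polynomial of order $r$ of $\varphi_i$ at $x_i(s^*)$. The sequence

$$
y_i(F^ts)-\varphi^{[r]}\{x_i(F^ts)\}
$$

belongs to the algebra and is $O(\theta^{rt})$. Each $\mu$ occurring in it is a product of eigenvalues $\lambda_j$ and satisfies $|\mu|\le\theta^r$. Such a product has at least $cr$ factors, where $c=\log\theta/\log\min_j|\lambda_j|>0$. Thus $\kappa(\mu)\ge cr$.

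Applying (A.5) with $n=0$ gives $Q_{i,s}-\varphi^{[r]}(P_{i,s})=O(|z|^{cr})$. Since $P_{i,s}(0)=x_i(s^*)$, letting $r\to\infty$ proves the identity for $s\in\Sigma$. Each Taylor coefficient of $Q_{i,s}-\varphi_i(P_{i,s})$ at zero is a polynomial in $s$, so the identity extends to $V$. ∎

#### A.1.4. Perfect powers

Let $\mathcal P_a=\{W^a:W\in\mathbb C[z],\ W(0)=1\}$. The following facts are classical, and (ii) is a case of the lemma of Hajós (1953).

**Lemma 3.** *(i) A vector space of polynomials of dimension at most $a$ contains only finitely many elements of $\mathcal P_a$.*

*(ii) A nonconstant element of $\mathcal P_a$ has at least $a$ nonzero coefficients besides its constant term.*

*(iii) A limit of elements of $\mathcal P_a$ of bounded degree lies in $\mathcal P_a$.*

*Proof.* (i) The Wronskian of a basis is a nonzero polynomial, independent of the basis up to a constant factor. Let $U\in\mathcal P_a$ belong to the space and complete it to a basis. The roots of $U$ have multiplicity at least $a$, so they are roots of the Wronskian. With $U(0)=1$ and bounded degree, this leaves finitely many choices.

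(ii) The span of the monomials of $U$ contains the infinitely many polynomials $U(cz)$. Apply (i).

(iii) The Taylor coefficients of $U^{1/a}$ at zero are continuous functions of those of $U$. They vanish beyond a fixed degree along the sequence, and hence in the limit. ∎

### A.2. Proof of Theorem 1

Use the competing representation as companion. Fix $i$, put $r=\tau_i/\delta_i$, and write $P_s,Q_s$ for $P_{i,s},Q_{i,s}$. Choose $e$ as in (A.2), and put

$$
c=\pi(F_es^*)\ne0,\qquad\vartheta=v'GC(e)u/\Lambda>0.
$$

The proof has three steps. We first show that $r$ is rational. Assuming that its numerator exceeds $m$, we then compute the action of $F_e$ on $\pi$. Finally we use this action to contradict Lemma 3(i).

#### A.2.1. Rationality

By Lemma 2, $Q_s'/Q_s=rP_s'/P_s$ for all $s\in V$. Comparing residues shows that every root of $Q_s$ or $P_s$ is a root of both, with multiplicities in the ratio $r$. By (A.4), $P_s$ is nonconstant for $s=F_es^*$. Hence $r=a/b$ with coprime positive integers $a,b$, and for all $s\in V$

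$$
Q_s/y_i(s^*)\in\mathcal P_a,\qquad P_s/x_i(s^*)\in\mathcal P_b.
$$

Put $U_s=Q_s/y_i(s^*)$. By (A.3), (A.4) and Lemma 2, there is $\beta\neq0$ such that, for $s\in V$,

$$
U_s(z)=1+\beta\pi(s)z^{\kappa_0}+O(z^{\kappa_0+1}),\qquad U_{\chi_\zeta s}(z)=U_s(\zeta z).\tag{A.6}
$$

Since $\mathbb T$ is block diagonal, $U_s$ is an affine function of $\bar Z(s)$ alone. The difference $\bar Z(F_es)-\bar Z(Fs)$ is linear in the $m$ numbers $y_1(s),\dots,y_m(s)$. So there is a space $E$ of polynomials with

$$
\dim E\le m,\qquad U_{F_es}-U_{Fs}\in E\quad\text{for all }s\in V.\tag{A.7}
$$

We show that (A.6) and (A.7) force $a\le m$. The polynomials $P_s/x_i(s^*)$ have the same two properties, so the same argument gives $b\le m$. Suppose from now on that $a>m$.

#### A.2.2. The effect of changing one shock

We claim that, for all $s\in V$ and $\zeta\in\mathbb C$,

$$
\pi(F_e\chi_\zeta s)=c+\vartheta\Lambda\,\pi(s)\,\zeta^{\kappa_0}.\tag{A.8}
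$$

By (A.4), the two sides agree up to terms of degree larger than $\kappa_0$ in $\zeta$. Suppose that such a term is present. Write

$$
U_{F_e\chi_\zeta s}(z)=1+\sum_{j\ge1}R_j(\zeta)z^j,
$$

a finite sum with polynomial coefficients. By (A.6), $\deg R_{\kappa_0}>\kappa_0$. Therefore $\varrho:=\max_j(\deg R_j)/j>1$.

The polynomial $1+\sum_jR_j(\zeta)\zeta^{-\varrho j}z^j$ belongs to $\mathcal P_a$ and converges as $\zeta\to+\infty$. The coefficient of $z^j$ in the limit is nonzero exactly when $\deg R_j=\varrho j$. By Lemma 3(ii) and (iii), there are at least $a$ such indices $j\ge1$.

On the other hand, $U_{F\chi_\zeta s}(z)=U_{Fs}(\zeta z)$, and its coefficient of $z^j$ is a multiple of $\zeta^j$. For each of the indices just found, the coefficient of $z^j$ in

$$
U_{F_e\chi_\zeta s}-U_{F\chi_\zeta s}
$$

thus has degree $\varrho j$ in $\zeta$. These degrees are distinct, so at least $a$ coefficients are linearly independent functions of $\zeta$. By (A.7), however, all the coefficients span a space of dimension at most $m<a$. This contradiction proves (A.8).

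#### A.2.3. Iteration

Put $s^{(0)}=s^*$ and $s^{(n+1)}=F_eF^-s^{(n)}$. These points lie in $V$. Apply (A.8) with $s=F^-s^{(n)}$ and $\zeta=1$. In view of (A.3), this gives

$$
\pi(s^{(n+1)})=c+\vartheta\,\pi(s^{(n)}).
$$

Hence $\pi(s^{(n)})=c(1+\vartheta+\dots+\vartheta^{n-1})$. These numbers are distinct because $c\ne0$ and $\vartheta>0$. By (A.6), the polynomials $U_{s^{(n)}}\in\mathcal P_a$ are distinct.

Moreover $U_{FF^-s}=U_{\chi_1s}=U_s$, so (A.7) yields $U_{s^{(n+1)}}-U_{s^{(n)}}\in E$. Since $U_{s^*}=1$, all the $U_{s^{(n)}}$ lie in $\mathbb C+E$, a space of dimension at most $m+1\le a$. This contradicts Lemma 3(i). ∎

### A.3. Proofs of Theorem 2 and Proposition 1

The variables $\xi_t$ and $\varsigma_{j,t}$ are those of Section 5.

#### A.3.1. Proof of Theorem 2(i)

Take the innovation (5.1), for $j=1,\dots,m$. It has identity covariance and satisfies **A3** and **A7**. It satisfies **S** for all powers, because its support contains zero.

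Let $\mathcal V$ be the space of real polynomials of degree at most $m$ that vanish at zero. Fix $a\in\{1,\dots,m\}$ and put

$$
\phi_1(x)=x^a,\qquad\psi_j(x)=x-\frac{x^j}{2m},\qquad\phi_j=\psi_j-\frac1{m^3}\sum_{k=2}^m\psi_k\qquad(2\le j\le m).
$$

Only $\phi_1$ depends on $a$. Inverting the last relation gives

$$
\psi_j=\phi_j+\frac{1}{m^3-m+1}\sum_{k=2}^m\phi_k.\tag{A.9}
$$

Since $x=\psi_a+\phi_1/(2m)$ for $a\ge2$, the polynomials $\phi_1,\dots,\phi_m$ form a basis of $\mathcal V$ for every $a$. For $a\ge2$, the polynomial $x$ has strictly positive coordinates in this basis.

The numbers $\psi_j(1)$ and $\psi_j'(1)$ lie in $[1/2,1)$. Hence $\phi_j(1)>0$ and $\phi_j'(1)>0$ for all $j$. For $j\ge2$,

$$
\phi_j''(1)=-\frac1{2m}\Big\{j(j-1)-\frac{m^3-m}{3m^3}\Big\}<0.
$$

Define the matrix $M(\lambda)$ by

$$
\phi_i(1+\lambda x)=\phi_i(1)+\sum_{j=1}^mM_{ij}(\lambda)\,\phi_j(x).\tag{A.10}
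$$

Its entries are polynomials in $\lambda$ that vanish at zero.

If $a\ge2$, the coefficient of $\lambda$ in every entry is strictly positive. If $a=1$, the first row is $(\lambda,0,\dots,0)$ and $M_{i1}(\lambda)=\phi_i'(1)\lambda+O(\lambda^2)$. In that case, for $i,j\ge2$, the coefficient of $\lambda$ is zero and that of $\lambda^2$ is strictly positive. This follows from $x^2=2m(x-\psi_2)$, from (A.9) and from $\phi_i''(1)<0$.

We can therefore choose $\epsilon\in(0,1/2)$ so small that, for all $a$, every nonzero entry of $M$ is strictly increasing on $[0,2\epsilon]$ and every $\phi_j$ is positive on $[1,(1-2\epsilon)^{-1}]$. The stationary solution of

$$
x_t=1+\epsilon(1+\xi_{t-1})x_{t-1}
$$

takes values in the latter interval. Its support is infinite, being invariant under two injective affine contractions with different fixed points.

Set $h_{1,t}=x_t^{2/d_1}$ and $h_{j,t}=\phi_j(x_t)^{2/d_j}$ for $j\ge2$. This process does not depend on $a$. For $\tau=(ad_1,d_2,\dots,d_m)$ we have $h_{j,t}^{\tau_j/2}=\phi_j(x_t)$ and $|\varepsilon_{j,t}|^{\tau_j}=2^{\tau_j/2}\xi_t\phi_j(x_t)$. By (A.10), a representation is given by

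$$
\omega_j=\phi_j(1),\qquad B_1=M(\epsilon),\qquad A_1^+=A_1^-=\{M(2\epsilon)-M(\epsilon)\}\operatorname{diag}(2^{-\tau_j/2}).
$$

It satisfies **P** when $a\ge2$.

In the monomial basis of $\mathcal V$, the map represented by $M(\lambda)$ is triangular with diagonal $\lambda,\dots,\lambda^m$. So $A_1^+$ is invertible, which gives **A4**.

Finally, consider a linear relation as in **K**. The polynomials $1,\phi_1,\dots,\phi_m$ are linearly independent on the support of $x_{t-1}$. On the event $\xi_{t-1}=0$, this forces the constant and the volatility coefficients to vanish. The two events on which $\xi_{t-1}=1$ and all signs agree then force the remaining coefficients to vanish. ∎

#### A.3.2. Proof of Theorem 2(ii)

Let $N_t$ be iid standard normal, independent of the signs, and put $\eta_{j,t}=\varsigma_{j,t}|N_t|$. Let $x_t$ be the stationary solution of $x_t=1+\tfrac12|N_{t-1}|x_{t-1}$, and set $h_{j,t}=x_t^2$ for all $j$. Then $|\varepsilon_{j,t}|=|N_t|x_t$ for all $j$, so

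$$
x_t=1+\frac1{2m}\sum_{j=1}^m|\varepsilon_{j,t-1}|.
$$

This is a representation with powers $(1,\dots,1)$ satisfying **P**. Condition **S** holds because the innovation is unbounded.

If $\tau$ is a permutation of $(1,\dots,m)$, the binomial formula gives

$$
x_t^{\tau_i}=1+\sum_{j:\,\tau_j\le\tau_i}\binom{\tau_i}{\tau_j}2^{-\tau_j}|\varepsilon_{j,t-1}|^{\tau_j}.
$$

This is a representation with $B_1=0$. Its matrix $A_1^+$ is invertible, so **A4** holds. Condition **L** follows by conditioning on the signs, since $1,|N_t|,\dots,|N_t|^m$ are linearly independent. ∎

#### A.3.3. Proof of Proposition 1

Take

$$
\eta_t=\sqrt2\big(\xi_t\varsigma_{1,t},\ \xi_t\varsigma_{2,t},\ (1-\xi_t)\varsigma_{3,t},\ (1-\xi_t)\varsigma_{4,t}\big)',
$$

with $h_{1,t}=h_{3,t}=1+\xi_{t-1}$ and $h_{2,t}=h_{4,t}=2-\xi_{t-1}$. The innovation never vanishes and satisfies **A0**, **A3** and **A7**.

Fix $\tau$, and put $\alpha_j=2^{\tau_j/2}-1$ and $X_{j,t}=h_{j,t}^{\tau_j/2}$. Then $X_{1,t}/\alpha_1+X_{2,t}/\alpha_2$ is constant. Hence $\xi_t$ is a combination of $|\varepsilon_{1,t}|^{\tau_1}$ and $|\varepsilon_{2,t}|^{\tau_2}$ with strictly positive weights. Likewise, $1-\xi_t$ is such a combination of $|\varepsilon_{3,t}|^{\tau_3}$ and $|\varepsilon_{4,t}|^{\tau_4}$. For $j=1,3$,

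$$
X_{j,t+1}=\tfrac12+(\tfrac12+\alpha_j)\xi_t+\tfrac12(1-\xi_t).
$$

For $j=2,4$ the same holds with $\xi_t$ and $1-\xi_t$ exchanged. This is the required representation. ∎

### A.4. Proof of Theorem 3

#### A.4.1. Sufficiency: the coefficients

This step adapts the argument of Francq and Zakoïan (2012). A linear relation as in **K** has the form

$$
\alpha+\sum_{k=1}^qa_k\,g_\delta(\varepsilon_{t-k})-\sum_{k=1}^pb_kX_{t-k}=0,
$$

with row vectors $a_k,b_k$. Put $a(z)=\sum a_kz^k$ and $b(z)=\sum b_kz^k$. Substituting the ARCH$(\infty)$ expansion of $X_t$ shows that $\sum_{k\ge1}c_k\,g_\delta(\varepsilon_{t-k})$ is constant, where $\sum c_kz^k=a-b\,\mathcal B_0^{-1}\mathcal A_0$.

Suppose that $c_k$ is the first nonzero coefficient. Conditionally on the innovations before time $t-k$, the variable $c_k\operatorname{diag}(X_{t-k},X_{t-k})\,g_\delta(\eta_{t-k})$ is then constant. This contradicts **L**.

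Hence $W=b\,\mathcal B_0^{-1}$ satisfies $W[\mathcal A_0,\mathcal B_0]=[a,b]$. By left-coprimeness, $[\mathcal A_0,\mathcal B_0]$ has a polynomial right inverse. So $W$ is a polynomial, and $W(0)=0$. If $W\neq0$, its degree is at least one and its leading coefficient annihilates $[A_{0q},B_{0p}]$, contrary to **A4**. Thus **K** holds. Since $p\ge1$, the functions $x_1,\dots,x_m$ are linearly independent on $\Sigma$.

#### A.4.2. Sufficiency: the powers

Use the competing representation as companion, and regard all functions as functions on $V$. For an affine function $\psi$, let $\mathcal H(\psi)$ be the span of $1$, of $\psi$, and of all compositions of $\psi$ with finitely many maps $f_e$, $e\in\mathcal E$. If $\tilde\psi\in\mathcal H(\psi)$, then $\mathcal H(\tilde\psi)\subset\mathcal H(\psi)$.

Spectral projectors are polynomials in $\mathbb T$. Hence every coefficient of $z\mapsto\psi(\chi_zs)$, as a function of $s$, lies in $\mathcal H(\psi)$. By (A.4) and (A.6), the coefficients of $z^{\kappa_0}$ in $x_i(\chi_zs)$ and in $y_i(\chi_zs)$ are nonzero multiples of $\pi(s)$. Therefore

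$$
\pi\in\mathcal H(x_i)\cap\mathcal H(y_i)\quad\text{for all }i,
$$

and $\pi$ agrees on $V$ with an affine function of $\bar Z$ alone.

It follows that each difference $\pi\circ F_e-\pi\circ F$ lies both in $\operatorname{span}(y_1,\dots,y_m)$ and in $\mathcal H(\pi)$. By **L**, the vectors $(\gamma_j(e)-\gamma_j(w_1))_{j\le m}$, $e\in\mathcal E$, span $\mathbb R^m$. So by (A.1) these differences span $\operatorname{span}(x_1,\dots,x_m)$, which has dimension $m$. Thus

$$
\operatorname{span}(x_1,\dots,x_m)=\operatorname{span}(y_1,\dots,y_m)\subset\mathcal H(\pi),
$$

and so $\mathcal H(x_i)=\mathcal H(\pi)=\mathcal H(y_i)$.

Let $D(\psi)$ be the largest degree of $z\mapsto\tilde\psi(\chi_zs)$ over $\tilde\psi\in\mathcal H(\psi)$ and $s\in V$. It is finite and is attained at one of the functions spanning $\mathcal H(\psi)$. We have $D(x_i)=D(y_i)=D(\pi)$, and $D(\pi)\ge\kappa_0>0$ by (A.2) and (A.3).

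By Theorem 1, $\tau_i/\delta_i=a/b$ is rational. The polynomial identity $y_i^b=x_i^a$ holds on $\Sigma$, hence on $V$, and it is preserved by composition with the $f_e$ and with $\chi_z$. Therefore $bD(y_i)=aD(x_i)$. It follows that $a=b$, which proves (i).

#### A.4.3. Necessity

Suppose that $c'g_\delta(\eta_t)=c_0$ almost surely, with $c\ne0$. Let $\mathbf 1$ be the vector of ones.

Assume first that $m\ge2$. Take a basis $b_2,\dots,b_m$ of $\mathbf 1^\perp$. Let $W$ be the matrix with $W\mathbf 1=0$, $Wb_j=b_{j+1}$ for $j<m$, and $Wb_m=b_2$. Choose $\alpha_1,\alpha_2\in(0,\infty)^{2m}$ such that $\alpha_1,\alpha_2,c$ are linearly independent, and put $\alpha_k=\alpha_2$ for $k>2$. For $\theta\in[0,1]$ define $\omega=\mathbf 1$ and

$$
A_k=\epsilon\,\mathbf 1\alpha_k'+1_{\{k=1\}}\epsilon^2b_2c',\qquad
B_k=\epsilon\,\mathbf 1\mathbf 1'+1_{\{k=1\}}\epsilon^2\Big(\theta\,\mathbf 1b_2'-\frac{c_0}{m}b_2\mathbf 1'\Big)+1_{\{k=p\}}\epsilon^2W.
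$$

Condition **P** holds for small $\epsilon>0$. Almost surely,

$$
M_k(\eta_t)\mathbf 1=\mu_k(\eta_t)\mathbf 1,\qquad\mu_k(e)=\epsilon\big\{1_{\{k\le q\}}\alpha_k'g_\delta(e)+1_{\{k\le p\}}m\big\}.
$$

Fix $\iota\in(0,1]$ with $\iota\max_j\delta_j\le2$. For small $\epsilon$ we have $\sum_k\mathbb E\mu_k(\eta_t)^\iota<1$. The series obtained by iterating $x_t=1+\sum_k\mu_k(\eta_{t-k})x_{t-k}$ then has a finite moment of order $\iota$. So $X_t=x_t\mathbf 1$ is the stationary solution for every $\theta$.

It remains to check **A4**. Let a complex row vector $y$ satisfy $y\mathcal A(z)=0$ and $y\mathcal B(z)=0$. If $z=0$, then $y=0$. If $z\neq0$, the first equation gives $y\mathbf 1=yb_2=0$. The second then reads $y=\epsilon^2z^pyW$, which gives $yb_3=\dots=yb_m=0$ in turn. So $y=0$.

Similarly, $yA_q=0$ gives $y\mathbf 1=0$. Then $yB_p=0$ gives $yWb_j=0$ for all $j$, so $y=0$.

For $m=1$, take linearly independent $\alpha_1,\alpha_2\in(0,\infty)^2$, define $\alpha_k$ as before, and put

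$$
A_k=\epsilon\alpha_k'+1_{\{k=1\}}\epsilon^2\theta c',\qquad B_k=\epsilon-1_{\{k=1\}}\epsilon^2\theta c_0.
$$

Again $M_k(\eta_t)=\mu_k(\eta_t)$ does not depend on $\theta$. For small $\epsilon$, **P** holds and $\mathcal A(z)\neq0$ for $z\ne0$, so **A4** holds. ∎

### A.5. Proof of Theorem 4

We follow the standard scheme used by BKS. Their proof invokes **A8** for identification, for the moments of the derivatives, and for the invertibility of $J$. We give these three points in detail. Note that **P**, **S** and **K** hold in both cases (a) and (b).

#### A.5.1. Consistency

Put $X_t(\nu)=h_t(\nu)^{\tau/2}$ and $\sum_k\Psi_k(\nu)z^k=\mathcal B(z)^{-1}\mathcal A(z)$. Then

$$
X_t(\nu)=\mathcal B(1)^{-1}\omega+\sum_{k\ge1}\Psi_k(\nu)\,g_\tau(\varepsilon_{t-k}).\tag{A.11}
$$

By **A1** and **A2**, $\sup_\Delta\|\Psi_k\|\le C\rho^k$ for some $\rho<1$. So $\sup_\Delta\|X_t(\nu)\|$ has a moment of some positive order. The entries of $X_t(\nu)$ and $\tilde X_t(\nu)$, $t\ge1$, are bounded away from zero, and $\sup_\Delta\|X_t-\tilde X_t\|=O(\rho^t)$ almost surely.

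On this range, the derivatives of $l_t$ with respect to $(X_t,\tau,R)$ grow at most polynomially in $(X_t,\varepsilon_t)$. Hence $\sum_t\sup_\Delta|l_t-\tilde l_t|<\infty$ almost surely. The same reasoning applies to the first two derivatives of $l_t-\tilde l_t$ near $\nu_0$.

The function $l_t$ is continuous and bounded below on $\Delta$, and $l_t(\nu_0)$ is integrable. If $\lambda_{j,t}$ are the eigenvalues of $H_t(\nu_0)H_t(\nu)^{-1}$, then

$$
\mathbb El_t(\nu)-\mathbb El_t(\nu_0)=\mathbb E\sum_{j=1}^m(\lambda_{j,t}-1-\log\lambda_{j,t})\ge0.
$$

Equality forces $H_t(\nu)=H_t(\nu_0)$ almost surely. Then $R=R_0$, and $\nu$ gives a representation.

In case (a), Theorem 3 gives $\nu=\nu_0$. In case (b), the only ratio in (1.1) that satisfies (4.1) is $1$. So $\tau=\delta$ by Theorem 1, and $\nu=\nu_0$ by **K**.

By monotone convergence, every $\nu\ne\nu_0$ now has a neighborhood on which the infimum of $l_t$ has expectation larger than $\mathbb El_t(\nu_0)$. The ergodic theorem and compactness give strong consistency.

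#### A.5.2. Moments of the derivatives

Fix $i$. By (A.11), $X_{i,t}(\nu)$ is a smooth positive function of $\nu$ plus a sum of terms

$$
T_{kj}(\nu)=\psi_{kj}(\nu)\,|\varepsilon_{j,t-k}|^{\tau_j}.
$$

Here $\psi_{kj}$ is the entry of $\Psi_k$ selected by the sign of $\varepsilon_{j,t-k}$, and zero observations are omitted. It is a polynomial of degree at most $k$, with nonnegative coefficients, in parameters that are bounded away from zero near $\nu_0$.

Write $\varepsilon$ for $\varepsilon_{j,t-k}$. Let $\iota\in(0,1]$ and $\zeta>0$, and let $\partial$ be a derivative of order one or two. On a small enough neighborhood of $\nu_0$,

$$
\frac{T_{kj}(\nu)}{X_{i,t}(\nu)}\le C\rho^{\iota k}|\varepsilon|^{\iota\tau_j},\qquad
\frac{|\partial T_{kj}(\nu)|}{T_{kj}(\nu)}\le C\big(k+\big|\log|\varepsilon|\big|\big)^2,\qquad
\frac{T_{kj}(\nu_0)}{T_{kj}(\nu)}\le(1+\zeta)^k\max(|\varepsilon|^{\zeta},|\varepsilon|^{-\zeta}).
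$$

The first bound uses $\min(1,x)\le x^\iota$.

Let $\underline\tau$ and $\bar\tau$ be the smallest and largest powers in $\Delta$. Choose $\zeta<\iota\underline\tau$ with $(1+\zeta)\rho^\iota<1$. Near $\varepsilon=0$, the factor $|\varepsilon|^{\iota\tau_j}$ absorbs both the logarithm and $|\varepsilon|^{-\zeta}$, so no condition on the law of $\eta_t$ near zero is needed. For some $\rho_1<1$ we obtain

$$
\frac{|\partial X_{i,t}(\nu)|}{X_{i,t}(\nu)}+\frac{X_{i,t}(\nu_0)}{X_{i,t}(\nu)}\le C\sum_{k\ge1}\rho_1^k\,(1+\|\varepsilon_{t-k}\|)^{2\iota\bar\tau}.
$$

For small $\iota$, the right side has a finite moment of any prescribed order.

The variable $\sup_\Delta|\log X_{i,t}(\nu)|$ has moments of all orders. Moreover,

$$
\log h_{i,t}(\nu)=\frac2{\tau_i}\log X_{i,t}(\nu),\qquad
\frac{h_{i,t}(\nu_0)}{h_{i,t}(\nu)}=\Big\{\frac{X_{i,t}(\nu_0)}{X_{i,t}(\nu)}\Big\}^{2/\tau_i}X_{i,t}(\nu_0)^{2/\delta_i-2/\tau_i}.
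$$

So the suprema of $|\partial\log h_{i,t}(\nu)|$ and of $h_{i,t}(\nu_0)/h_{i,t}(\nu)$, over a small enough neighborhood, have a moment of any prescribed order. They are independent of $\eta_t$.

By Hölder's inequality, the Hessian of $l_t$ has an integrable supremum near $\nu_0$. Under **A7**, the score at $\nu_0$ is a square-integrable, stationary and ergodic martingale difference.

#### A.5.3. Invertibility of the matrix $J$

Let a dot denote the derivative at $\nu_0$ in a direction $\dot\nu$. We have

$$
\dot\nu'J\dot\nu=\mathbb E\operatorname{Tr}\{(H_t^{-1}\dot H_t)^2\}\ge0.
$$

If this vanishes, then $\dot H_t=0$ almost surely, so $\dot h_t=0$ and $\dot R=0$. Put $Y_t=\dot X_t$. From $X_{i,t}=h_{i,t}^{\tau_i/2}$ we get

$$
Y_{i,t}=\varphi_i(X_{i,t}),\qquad\varphi_i(x)=\frac{\dot\tau_i}{\delta_i}\,x\log x.
$$

The derivative of $(\varepsilon_{j,t}^\pm)^{\tau_j}$ therefore equals

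$$
\dot\tau_j(\eta_{j,t}^\pm)^{\delta_j}\log|\eta_{j,t}|\;X_{j,t}+(\eta_{j,t}^\pm)^{\delta_j}\,Y_{j,t},
$$

with $0\log0=0$. Differentiating the volatility recursion gives

$$
Y_t=\dot\omega+\sum_{k=1}^\ell\big\{\dot M_k(\eta_{t-k})X_{t-k}+M_k(\eta_{t-k})Y_{t-k}\big\}.\tag{A.12}
$$

Here $\dot M_k(e)$ is the derivative with $e$ held fixed, and it is continuous in $e$.

Stacking (A.12) as in Subsection A.1.1 produces a companion with $\bar C=C$. By (A.2), (A.4) and Lemma 2, there are polynomials $P$ and $Q$, with $P$ nonconstant, such that $Q=(\dot\tau_i/\delta_i)P\log P$ near zero. Then

$$
\Big(\frac QP\Big)'=\frac{\dot\tau_i}{\delta_i}\,\frac{P'}{P}.
$$

The derivative of a rational function has zero residues, whereas $P'/P$ has a positive residue at each root of $P$. Hence $\dot\tau_i=0$ for all $i$, and $Y_t=0$.

Each row of (A.12) is now a linear relation as in **K**. So $\dot\omega$, the $\dot A_k$ and the $\dot B_k$ vanish. Thus $\dot\nu=0$, and $J$ is positive definite.

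#### A.5.4. Conclusion

The martingale central limit theorem (Billingsley, 1961) shows that $n^{-1/2}\sum_{t\le n}\partial l_t(\nu_0)/\partial\nu$ converges in law to $\mathcal N(0,I)$. By the uniform ergodic theorem and consistency, the average Hessian on the segment from $\nu_0$ to $\hat\nu_n$ tends to $J$. The initial values are negligible by Subsection A.5.1. A Taylor expansion of the first-order condition completes the proof. ∎
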